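# Experiment Design for Cyclic Causal Models: Optimal up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how many experiments are needed to identify a causal graph that may contain cycles. Let $\zeta$ be the size of its largest strongly connected component, and let $\chi$ be the chromatic number of the graph of pairs that observational data cannot separate. Mokhtarian, Salehkaleybar, Ghassami and Kiyavash showed that $\zeta+2\lceil\log_2\chi\rceil$ experiments suffice and that $\zeta$ can be necessary. We close this gap up to an additive constant. For given $2\le\zeta\le\chi$, the optimal worst-case number of experiments lies between $\zeta+\lceil\log_2(\chi/\zeta)\rceil$ and this number plus three. If $\zeta$ is not given, our design loses at most a further doubly logarithmic term. We also settle the randomized problem up to an additive constant: on $n$ variables, the optimal expected number of experiments is $\zeta+\max\{0,\log_2(\log_2 n/\zeta)\}\pm O(1)$. All results hold under both $d$-separation and $\sigma$-separation.

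## 1 Introduction

The causal graph of a system with feedback, such as a gene regulatory network or a control loop, contains directed cycles. Observational conditional independences need not determine even the adjacencies of such a graph. One therefore performs *experiments*, each of which randomizes a chosen set of variables, and tries to use as few as possible.

The best bounds we know for this problem are due to Mokhtarian et al. (2023). Their design uses $2\lceil\log\chi\rceil$ experiments to find the strongly connected components (SCCs), and $\zeta$ more to find the edges. Their worst-case lower bound is $\zeta$. This leaves open how the optimum depends on $\chi$, and whether the costs of the two tasks must be added.

Throughout, logarithms are binary and $\log^+x=\max\{0,\log x\}$. We write
$$\lambda=\log^+(\chi/\zeta),\qquad \mu=\log^+\big((\log n)/\zeta\big).$$
We prove the following.

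- For $2\le\zeta\le\chi$, every deterministic adaptive design needs $\zeta+\lceil\lambda\rceil$ experiments in the worst case (Theorem 2). Given $\zeta$, three more suffice (Theorem 8 and Corollary 9).
- Without any knowledge of $\zeta$, a deterministic design uses at most $\zeta+\lambda+\log(\lambda+5)+7$ experiments, and never more than $\zeta+\lceil\log\chi\rceil+3$ (Theorem 10).
- For randomized designs that never err, the optimal expected number of experiments is $\zeta+\mu$ up to an additive constant (Theorems 3 and 12). In particular, it is $\zeta+O(1)$ when $\zeta\ge\log n$.

| Design | Lower bound | Upper bound |
|---|---|---|
| Mokhtarian et al. (2023) | $\zeta$ | $\zeta+2\lceil\log\chi\rceil$ |
| Deterministic, $\zeta$ given | $\zeta+\lceil\lambda\rceil$ | $\zeta+\lceil\lambda\rceil+3$ |
| Deterministic, $\zeta$ not given | $\zeta+\lceil\lambda\rceil$ | $\zeta+\min\{\lceil\log\chi\rceil+3,\ \lambda+\log(\lambda+5)+7\}$ |
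| Randomized, $\zeta$ given | $\zeta+\mu-4$ | $\zeta+\mu+13$ |
| Randomized, $\zeta$ not given | $\zeta+\mu-4$ | $\zeta+\log\log n+13$ |

*Table 1: Worst-case numbers of experiments, in expectation for randomized designs. The lower bounds assume $\zeta\ge2$, and our deterministic ones assume $\zeta\le\chi$.*

Section 2 fixes the model, and Section 3 explains two obstacles to shortening the earlier design. Section 4 proves the lower bounds. Sections 5 and 6 give the deterministic and randomized designs. Section 7 discusses related work, and Section 8 lists open questions.

## 2 Preliminaries and Problem Description

### 2.1 Graph Definitions

A directed graph (DG) $\mathcal G$ on a set $\mathbf V$ of $n\ge2$ vertices has no self-loops, but may contain both $X\to Y$ and $Y\to X$. We write $Pa$, $Ch$ and $De$ for parents, children and descendants in $\mathcal G$. Every vertex is its own descendant. A set $\mathbf C$ is *strongly connected* if the induced subgraph $\mathcal G[\mathbf C]$ is. The size of the largest SCC is $\zeta$. A set $\mathbf I$ *splits* $\mathbf C$ if it contains some but not all of $\mathbf C$.

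A path is *$d$-blocked* by $\mathbf Z$ if one of its inner vertices is a collider with no descendant in $\mathbf Z$, or is a non-collider in $\mathbf Z$. For *$\sigma$-blocking*, the non-collider must also point, along the path, to a vertex outside its own SCC. Fix $r\in\{d,\sigma\}$. A set $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$ *separates* $X$ and $Y$ if it $r$-blocks every path between them. A path that is not blocked is *open*.

The undirected graph $\mathcal G^{obs}$ joins the pairs that no set separates. It contains the skeleton of $\mathcal G$, and its chromatic number is $\chi$.

### 2.2 Experiments

We use the model of Mokhtarian et al. (2023). The system is a causally sufficient simple structural causal model (Bongers et al., 2021). An experiment on $\mathbf I\subseteq\mathbf V$ deletes all edges into $\mathbf I$, giving the graph $\mathcal G_{\overline{\mathbf I}}$. Conditional independences in the resulting distribution are assumed to coincide with $r$-separations in this graph. The *answer* to the experiment is therefore the list of separations of $\mathcal G_{\overline{\mathbf I}}$.

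Write $De_{\mathbf I}(X)$ for the descendants of $X$ in $\mathcal G_{\overline{\mathbf I}}$. We need three known facts.

- **(F1)** If $X\in\mathbf I$ and $Y\ne X$, then $Y\in De_{\mathbf I}(X)$ if and only if $\varnothing$ does not separate $X$ and $Y$ in $\mathcal G_{\overline{\mathbf I}}$ (Mokhtarian et al., 2023, Section 5.1).
- **(F2)** In a directed acyclic graph (DAG), the two notions of separation agree, and two vertices are adjacent if and only if no set separates them (Verma and Pearl, 1990).
- **(F3)** If no set separates two vertices of a DG, then one of them has a child in the SCC of the other. This follows from Richardson (1996) for $r=d$ and from Mooij and Claassen (2020) for $r=\sigma$; see Mokhtarian et al. (2023, Section 3.1).

### 2.3 Problem Description

A *design* receives the answer for $\mathbf I=\varnothing$ free of charge, chooses experiments adaptively, and must output $\mathcal G$. We count experiments, and restrict neither their size nor the computation between them.

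Let $N(n,k,c)$ be the least worst-case number of experiments of a deterministic design that identifies every $n$-vertex DG with $\chi\le k$ and $\zeta\le c$. Let $N^{\rm rand}(n,c)$ be the least worst-case expected number for a randomized design that always identifies every $n$-vertex DG with $\zeta\le c$.

Intervening on the complement of a color class of $\mathcal G^{obs}$ reveals all parents of that class, by (F1). So $\chi$ experiments always suffice, and the range of interest is $c\le k$.

## 3 Challenges in Reducing the Number of Experiments

The first stage of Mokhtarian et al. (2023) uses a *colored separating system*: for each ordered pair of distinct colors, some experiment contains the first and omits the second. By Sperner's theorem, such a system on the colors needs $\log\chi+\frac12\log\log\chi-O(1)$ sets (Spencer, 1970). A binary code has only $\lceil\log\chi\rceil$ sets, but may split a pair in one direction only. This can hide cycles: an experiment on $\{X\}$ does not distinguish $X\to Y$ from $X\rightleftarrows Y$. Section 5.1 shows that two adaptively chosen experiments compensate for all the missing directions.

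The second obstacle is that, after $\log(\chi/\zeta)$ binary experiments, about $\zeta$ colors still share each pattern of interventions. The recovery of edges therefore has to start before the SCCs are known. Section 5.2 shows that knowing a suitable part of each SCC is enough.

## 4 Lower Bounds on the Number of Experiments

Let $\pi$ be a linear order on a set $\mathbf W$, and let $\mathbf Q$ consist of its first $c\ge2$ vertices. The DG $\mathcal G_\pi$ has an edge $X\to Y$ whenever $X$ precedes $Y$, or $X$ and $Y$ are distinct members of $\mathbf Q$. An experiment $\mathbf I$ *isolates* $Y$ if $\mathbf Q\setminus\mathbf I=\{Y\}$. Part (b) below extends a lemma of Mokhtarian et al. (2023, Section 4), in which $\mathbf Q$ has no outgoing edges.

**Lemma 1.** *Consider an experiment $\mathbf I$ on $\mathcal G_\pi$.*

*(a) If $\mathbf B\supseteq\mathbf Q$ is an initial segment that $\mathbf I$ does not split, then reordering $\mathbf B$ does not change the answer.*

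*(b) If $X^*,Y^*\in\mathbf Q$ are distinct and $\mathbf I$ does not isolate $Y^*$, then deleting $X^*\to Y^*$ does not change the answer.*

**Proof.** For $Y\in\mathbf I$, put $\Delta(Y)=Ch(Y)\setminus\mathbf I$. This is the set of proper descendants of $Y$ after the intervention, and these sets are nested. We claim that $\mathbf Z$ separates $X$ and $Y$ if and only if, possibly after exchanging their names,
$$Y\in\mathbf I\quad\text{and}\quad\Delta(Y)\cap(\mathbf Z\cup\{X\})=\varnothing.\tag{1}$$

Suppose (1) holds. A path from $Y$ to $X$ starts with an outgoing edge and cannot be directed. Its first collider has all its descendants in $\Delta(Y)$, so the path is blocked.

Suppose (1) fails under both namings. In each case we find an open path.

- If $X,Y\notin\mathbf I$, they are adjacent.
- If $Y\in\mathbf I$ and $X\notin\mathbf I$, then either $Y\to X$, or $Y\notin\mathbf Q$ and $X$ precedes $Y$. In the latter case there is $T\in\Delta(Y)\cap\mathbf Z$. Then $T\notin\mathbf Q$, and $X\to T\leftarrow Y$ is open.
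- If $X,Y\in\mathbf I$, nestedness gives $T\in\Delta(X)\cap\Delta(Y)\cap\mathbf Z$, and $X\to T\leftarrow Y$ is open.

This proves the claim.

(a) If $Y\in\mathbf B\cap\mathbf I$, then $\mathbf B\subseteq\mathbf I$ and $\Delta(Y)=\mathbf W\setminus\mathbf I$. If $Y\in\mathbf I\setminus\mathbf B$, then $\Delta(Y)$ consists of the later vertices outside $\mathbf I$. Neither set depends on the order of $\mathbf B$.

(b) If $Y^*\in\mathbf I$, the two intervened graphs are equal. Otherwise choose $T'\in\mathbf Q\setminus\mathbf I$ with $T'\ne Y^*$. The proof that (1) implies separation remains valid after the deletion. The open paths above use the deleted edge in two ways.

The first is the edge $X^*\to Y^*$ itself. If $X^*\notin\mathbf I$, replace it by $X^*\leftarrow Y^*$. If $X^*\in\mathbf I$, use $X^*\to T'\to Y^*$ when $T'\notin\mathbf Z$, and $X^*\to T'\leftarrow Y^*$ when $T'\in\mathbf Z$.

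The second is $X^*\to Y^*\leftarrow Y$, with $Y^*\in\mathbf Z$ and $X^*,Y\in\mathbf Q\cap\mathbf I$. Replace it by $X^*\to T'\leftarrow Y$, which is open because $T'\to Y^*$. ∎

The answers for a disjoint union are determined by those for its parts. The deletion in (b) preserves the observational answer, hence $\chi$, and does not increase $\zeta$. So whenever $\mathcal G_\pi$ is a connected component of the input, a correct design must isolate every vertex of $\mathbf Q$. This takes $c$ different experiments.

**Theorem 2.** *For $2\le c\le k\le n$, we have $N(n,k,c)\ge c+\lceil\log(k/c)\rceil$.*

**Proof.** We use $\mathcal G_\pi$ with $|\mathbf W|=k$, together with $n-k$ vertices without edges. Put $j=\lceil\log(k/c)\rceil$. It suffices to choose $\pi$ so that none of the first $j$ experiments isolates a vertex. Assume $j\ge1$.

Set $\mathbf B_0=\mathbf W$. When the design chooses $\mathbf I_i$ with $i<j$, let $\mathbf B_i$ be the larger of $\mathbf B_{i-1}\cap\mathbf I_i$ and $\mathbf B_{i-1}\setminus\mathbf I_i$. Then $|\mathbf B_i|\ge k/2^{j-1}>c$. Declare $\mathbf B_i$ to be an initial segment, and fix any order on $\mathbf B_{i-1}\setminus\mathbf B_i$. By Lemma 1(a), this determines the answer.

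When the design chooses $\mathbf I_j$, select a $c$-element set $\mathbf Q\subseteq\mathbf B_{j-1}$ as follows. If $\mathbf B_{j-1}$ has at least two vertices outside $\mathbf I_j$, include two of them. Otherwise take $\mathbf Q\subseteq\mathbf I_j$, which is possible since $|\mathbf B_{j-1}|>c$. Complete $\pi$ with $\mathbf Q$ first. Now $|\mathbf Q\setminus\mathbf I_i|\ne1$ for all $i\le j$. ∎

**Theorem 3.** *For $2\le c\le n$, we have $N^{\rm rand}(n,c)\ge c+\log^+((\log n)/c)-4$.*

**Proof.** Let $j$ be the largest integer with $m:=2^jc\le\frac14\log n$. Then $j>\log((\log n)/c)-3$. If $j\le0$, the lower bound $c$ suffices, so assume $j\ge1$.

Take $t=\lfloor n/m\rfloor$ disjoint blocks of $m$ vertices. On each block put $\mathcal G_\pi$ for an independent uniform order $\pi$, and add no other edges. It suffices to bound the expected cost of a deterministic design on this input.

In each block, let $\mathbf B_i$ consist of the first $m/2^i$ vertices. Call the block *alive* after step $i\le j$ if, for every $h\le i$, the $h$-th experiment does not split $\mathbf B_h$. After step $i$, reveal the whole order of each dead block. For each alive block, reveal $\mathbf B_i$ and the order outside it. By Lemma 1(a), this information determines all answers so far. Conditional on it, the orders of the sets $\mathbf B_i$ in alive blocks are independent and uniform.

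In an alive block, $\mathbf B_{i+1}$ has at most $2^{m/2^i}$ equally likely values, and the next experiment leaves at least one of them unsplit. So the alive blocks survive the next step independently, each with probability at least $2^{-m/2^i}$. The product of these bounds over $i<j$ is at least $4^{-m}$. Since $n\ge16^m$, we have $t\ge m4^m$. Hence the probability that no block is alive after step $j$ is at most
$$(1-4^{-m})^t\le e^{-m}\le1/j.$$

In a block that is still alive, no vertex has been isolated, so $c$ further experiments are needed. At least $c$ experiments are needed in every case. The expected cost is thus at least $c+j-1$. ∎

## 5 Deterministic Experiment Design

Fix a proper coloring $\kappa:\mathbf V\to\{0,\dots,\chi-1\}$ of $\mathcal G^{obs}$. Let $\mathbf I_i$ be the set of vertices whose color has a 1 in its $i$-th least significant bit. The design takes an integer parameter $\ell\ge0$. We first outline it, and define the italicized terms below.

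> **Algorithm 1**
> 1. Perform the experiments $\mathcal I_1=\{\mathbf I_1,\dots,\mathbf I_\ell\}$ and compute the *depth* of each vertex.
> 2. Perform one experiment on the vertices of even depth and one on those of odd depth. Compute the *cores*.
> 3. Perform one experiment on the vertices outside the cores. Compute the *rims* and assign *labels*.
> 4. For each label, perform one experiment on all vertices not carrying it.

### 5.1 Stage 1: Depth Parity and Cores

For a family $\mathcal I$ of experiments, let $\mathcal H(\mathcal I)$ be the DG with an edge $X\to Y$ whenever $Y\ne X$ and $Y\in De_{\mathbf I}(X)$ for some $\mathbf I\in\mathcal I$ containing $X$. By (F1), the answers determine this graph. Let $D(X)$ be the set of descendants of $X$ in it. A *core* is an SCC of $\mathcal H(\mathcal I)$ with at least two vertices.

**Lemma 4.** *Let $Y\in D(X)$.*

*(a) $\mathcal G$ has a directed walk from $X$ to $Y$ inside $D(X)$.*

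*(b) If $Y\to Z$ in $\mathcal G$, and some $\mathbf I\in\mathcal I$ contains $X$ but not $Z$, then $Z\in D(X)$.*

*(c) Suppose $\mathcal I$ contains the complement of each part of a partition of $\mathbf V$. If $X$ and $Y$ lie in different parts, then $De(Y)\subseteq D(X)$.*

**Proof.** (a) An edge $T\to T'$ of $\mathcal H(\mathcal I)$ is witnessed by a directed path of $\mathcal G$ inside some $De_{\mathbf I}(T)\subseteq D(T)$. Concatenate these paths.

(b) Extend the walk in (a) to $Z$, and let $T$ be its last vertex in $\mathbf I$. Then $T\in D(X)$ and $Z\in De_{\mathbf I}(T)$.

(c) Extend the walk in (a) to any descendant of $Y$. Suppose it first leaves $D(X)$ at $Z$, and let $\mathbf I$ be the complement of the part containing $Z$. At least one of $X,Y$ is in $\mathbf I$, so there is a last vertex $T\in\mathbf I$ before $Z$. Then $Z\in De_{\mathbf I}(T)\subseteq D(X)$, a contradiction. ∎

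By (a), $D(X)\subseteq De(X)$, so every core lies within an SCC of $\mathcal G$.

In the rest of this subsection, $\mathcal I_1$ may be any family of experiments. Write $D_1$ for descendants in $\mathcal H(\mathcal I_1)$. The *rank* $\rho(X)$ is the integer whose $i$-th bit records whether the $i$-th member of $\mathcal I_1$ contains $X$. Thus, if $\rho(X)>\rho(Z)$, some experiment contains $X$ but not $Z$.

**Definition (Depth).** Put $P_a(Y)=\{W:\rho(W)>a,\ Y\in D_1(W)\}$. Write $X\triangleright Y$ if
$$\rho(X)>\rho(Y),\qquad Y\in D_1(X),\qquad P_{\rho(X)}(X)=P_{\rho(X)}(Y).$$
The *depth* of $Y$ is $\delta(Y)=|\{\rho(X):X\triangleright Y\}|$.

**Lemma 5.** *Let $\mathbf C$ be a strongly connected set that is split by a member of $\mathcal I_1$. Then there are $X\in\mathbf C$ and $Z\in D_1(X)$ in the same SCC of $\mathcal G$ with $\delta(Z)=\delta(X)+1$.*

**Proof.** We first observe that
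$$\text{if }X\triangleright Y\text{ and }\rho(W)>\rho(X),\text{ then }\ W\triangleright X\iff W\triangleright Y.\tag{2}$$
Indeed, let $P=P_{\rho(X)}(X)=P_{\rho(X)}(Y)$. Both relations say that $W\in P$ and that $P_{\rho(W)}(W)$ consists of the members of $P$ with rank above $\rho(W)$.

The rank is not constant on $\mathbf C$. Let $a$ be its maximum there. Then $\mathcal G[\mathbf C]$ has an edge $X\to Y$ with $\rho(X)=a>\rho(Y)$. By Lemma 4(b), $Y\in D_1(X)$, and so $P_a(X)\subseteq P_a(Y)$. Conversely, any $W\in P_a(Y)$ outranks all of $\mathbf C$. Applying Lemma 4(b) along a directed path from $Y$ to $X$ in $\mathbf C$ gives $X\in D_1(W)$. Hence $X\triangleright Y$.

Choose $Z$ of largest rank in $\{Y\}\cup\{W:W\triangleright Y,\ \rho(W)<a\}$. By (2) and this choice,
$$\{W:W\triangleright Z\}=\{W:W\triangleright Y,\ \rho(W)\ge a\},$$
$$\{W:W\triangleright X\}=\{W:W\triangleright Y,\ \rho(W)>a\}.$$
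The first set contains $X$, so $\delta(Z)=\delta(X)+1$ and $Z\in D_1(X)$. Finally, $Y\in D_1(Z)$ and $Y\to X$, so $Z$ and $X$ lie in one SCC. ∎

Let $\mathcal I_2$ consist of $\mathcal I_1$ and the two parity classes of $\delta$. In the rest of Section 5, $D$ and the cores refer to $\mathcal I_2$, and $\mathbf R$ is the set of vertices in no core. Call $X$ *saturated* if $D(X)=De(X)$.

**Proposition 6.**

*(a) Every core vertex is saturated, and every SCC of $\mathcal G$ contains at most one core.*

*(b) No member of $\mathcal I_2$ splits a directed cycle of $\mathcal G[\mathbf R]$.*

*(c) If $\mathbf I\in\mathcal I_2$, $X\in\mathbf R\cap\mathbf I$ and $Y\to X$, then $Y\notin De_{\mathbf I}(X)$.*

**Proof.** Let $\mathbf C$ be strongly connected and split by a member of $\mathcal I_2$, and let $\mathbf S$ be the SCC containing it. We claim that $\mathbf C$ contains a saturated core vertex.

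There are $X\in\mathbf C$ and $Z\in D(X)\cap\mathbf S$ of opposite parity. If $\mathbf C$ contains both parities, take an edge $X\to Z$ between them. Otherwise $\mathbf C$ is split by a member of $\mathcal I_1$, and Lemma 5 applies. By Lemma 4(c), $D(X)\supseteq De(Z)=De(X)$, so $X$ is saturated.

Since $\mathbf S$ contains both parities, it has an edge whose tail $X'$ has the parity of $Z$ and whose head has the parity of $X$. The same argument shows that $X'$ is saturated. Two distinct saturated vertices of $\mathbf S$ reach each other in $\mathcal H(\mathcal I_2)$, so $X$ is in a core. This proves the claim, and (b) follows.

The claim also implies:

$(*)$ If $X\in\mathbf C\subseteq D(X)$ for such a set $\mathbf C$, then $X$ is a saturated core vertex.

To see this, take a saturated core vertex $X_0\in\mathbf C$. Then $D(X)\supseteq D(X_0)=De(X_0)=De(X)$, so $X$ is saturated and lies in the core of $X_0$.

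For (a), a core vertex $X$ lies on a cycle of $\mathcal H(\mathcal I_2)$. The paths witnessing its edges form a strongly connected subset of $D(X)$. This set is split, since each witnessing path starts inside its experiment and ends outside it. By $(*)$, $X$ is saturated. Consequently, any two core vertices in one SCC lie in the same core.

For (c), suppose $Y\in De_{\mathbf I}(X)$. A witnessing path and the edge $Y\to X$ form a cycle inside $D(X)$ that $\mathbf I$ splits. By $(*)$, $X\notin\mathbf R$, a contradiction. ∎

### 5.2 Stage 2: Rims and Labels

Perform the experiment on $\mathbf R$. The *rim* of a core $\mathbf K$ is
$$\partial\mathbf K=\{X\in\mathbf R\cap De(\mathbf K):De_{\mathbf R}(X)\cap\mathbf K\ne\varnothing\}.$$
It is computable by Proposition 6(a) and (F1). If $\mathbf S$ is the SCC containing $\mathbf K$, then
$$Pa(\mathbf K)\cap\mathbf S\ \subseteq\ \mathbf K\cup\partial\mathbf K\ \subseteq\ \mathbf S.\tag{3}$$
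The first inclusion holds because $\mathbf S\setminus\mathbf K\subseteq\mathbf R$ and edges into $\mathbf K$ survive the experiment. The second holds because rim vertices are both ancestors and descendants of $\mathbf K$.

Put $s=\lceil\chi/2^\ell\rceil$ and assign *labels* as follows.

- A vertex $X\in\mathbf R$ receives $\tau(X)=1+\lfloor\kappa(X)/2^\ell\rfloor\le s$.
- The vertices of a core $\mathbf K$ receive, one each, the $|\mathbf K|$ smallest positive integers outside $\tau(\partial\mathbf K)$.

By (3), a core label is at most $|\mathbf K|+|\partial\mathbf K|\le\zeta$. Let $\mathbf U_t$ be the set of vertices labeled $t$.

**Lemma 7.** *The answer for $\mathbf V\setminus\mathbf U_t$, together with the earlier answers, determines all edges into $\mathbf U_t$.*

**Proof.** Call two vertices of $\mathbf R\cap\mathbf U_t$ *tied* if no member of $\mathcal I_2$ splits them. Their colors agree in the lowest $\ell$ bits and, by the definition of $\tau$, in the others. So tied vertices are not adjacent. This is our only use of the properness of $\kappa$.

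By (3) and the labeling, a core vertex in $\mathbf U_t$ has no parent in $\mathbf U_t$ from its own SCC. A cycle of $\mathcal G[\mathbf U_t]$ would therefore lie in $\mathbf R$. By Proposition 6(b), its consecutive vertices would be tied, which is impossible.

Thus the intervened graph is a DAG, and (F2) gives its skeleton. An edge with an intervened endpoint points away from that endpoint. It remains to orient an edge between $X,Y\in\mathbf U_t$, for which exactly one direction is present in $\mathcal G$.

- Suppose one endpoint, say $X$, is in a core, so that $De(X)$ is known. If $Y\to X$, then $Y$ is outside the SCC of $X$, and so $Y\notin De(X)$. Hence $X\to Y$ if and only if $Y\in De(X)$.
- Suppose $X,Y\in\mathbf R$. They are not tied, so some $\mathbf I\in\mathcal I_2$ contains exactly one of them, say $X$. By Proposition 6(c), $X\to Y$ if and only if $Y\in De_{\mathbf I}(X)$. ∎

Every vertex has a label, and there are at most $\max\{\zeta,s\}$ labels. We have proved the following.

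**Theorem 8.** *For every $\ell\ge0$, Algorithm 1 identifies every DG using at most*
$$\ell+3+\max\{\zeta,\lceil\chi/2^\ell\rceil\}$$
*experiments.*

Taking $\ell=\lceil\log(k/c)\rceil$ and applying Theorem 2 gives our main result.

**Corollary 9.** *For all $2\le c\le k\le n$, under either notion of separation,*
$$c+\lceil\log(k/c)\rceil\ \le\ N(n,k,c)\ \le\ c+\lceil\log(k/c)\rceil+3.$$

In the remaining range $c\ge k\ge2$, Theorem 2 and the color-class design of Section 2.3 give $N(n,k,c)=k$.

### 5.3 Unknown Size of the Largest Component

Algorithm 1 is correct for every $\ell$, but the best $\ell$ depends on $\zeta$. We now choose it from the answers.

**Theorem 10.** *A deterministic design that is given no information about $\zeta$ identifies every DG using at most*
$$\zeta+\min\{\lceil\log\chi\rceil+3,\ \lambda+\log(\lambda+5)+7\}$$
*experiments, where $\lambda=\log^+(\chi/\zeta)$.*

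**Proof.** If $\chi=1$ there are no edges, so assume $\chi\ge2$. Put $s_i=\lceil\chi/2^i\rceil$ and $\mathcal H_i=\mathcal H(\{\mathbf I_1,\dots,\mathbf I_i\})$. We make two changes to Algorithm 1.

*Stopping rule.* End step 1 at the first $\ell$ for which $\mathcal H_\ell$ has an SCC of size at least $s_\ell$. Then $1\le\ell\le\lceil\log\chi\rceil$ and $s=s_\ell\le\zeta$.

*Shared labels.* Call two vertices *compatible* if they have the same color, or if they can be named $X,Y$ so that $X\in\mathbf I_i$ and $Y\notin\mathbf I_i\cup De_{\mathbf I_i}(X)$ for some $i\le\ell$. In either case, a specific direction of edge between them is known to be absent. In each core $\mathbf K$, choose a maximal matching of compatible pairs. Give one label to each matched pair and one to each unmatched vertex, using the smallest positive integers outside $\tau(\partial\mathbf K)$.

Lemma 7 still holds. By (3), the only possible parent of a core vertex with the same label and in the same SCC is its partner. A cycle in $\mathbf U_t$ through a core vertex would thus be a two-cycle between partners, which compatibility excludes. An edge between partners is oriented by the known absent direction, and all other edges are oriented as before. There are at most $\zeta$ labels, which proves the first bound.

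Let $\mathbf L$ be the set of unmatched vertices of a core. They are pairwise incompatible, so their colors are distinct. Divide $\mathbf L$ into $\ell$ groups according to how many of $\mathbf I_1,\dots,\mathbf I_{\ell-1}$ contain the vertex. Each group has at most $s_{\ell-1}$ members:

- If all its members lie in the same ones of these experiments, their colors agree modulo $2^{\ell-1}$. There are at most $s_{\ell-1}$ such colors.
- Otherwise, any two members with different membership patterns are split in both directions. Being incompatible, they are joined both ways in $\mathcal H_{\ell-1}$. So the group lies in one SCC of $\mathcal H_{\ell-1}$, and the stopping rule bounds its size.

Hence $|\mathbf L|\le\ell s_{\ell-1}\le2\ell s$. Since $|\tau(\partial\mathbf K)|\le s$, every label is at most $\zeta/2+(\ell+1)s$.

If $(\ell+1)s\le\zeta/4$, the number of experiments is at most
$$\log\chi+4+3\zeta/4\ \le\ \zeta+\lambda+6,$$
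because $\log\zeta\le\zeta/4+2$.

Otherwise, $s\le2\chi/2^\ell$ gives $\ell<\lambda+3+\log(\ell+1)$. Since $\log(\ell+1)\le\ell/2+1$, we get $\ell<2\lambda+8$. Substituting this back gives $\ell<\lambda+4+\log(\lambda+5)$. The number of experiments is at most $\ell+3+\zeta$, as required. ∎

**Remark.** The bound is at most $\zeta+2\lceil\log\chi\rceil$ for $\chi\ge5$, and strictly smaller for $\chi\ge9$. For $\chi\le4$, the color-class design already improves on $\zeta+2\lceil\log\chi\rceil$.

## 6 Randomized Experiment Design

We now spend four preliminary experiments to replace $\mathcal G^{obs}$ by a graph whose expected chromatic number is $O(\log n)$.

### 6.1 Stage 1: A Random Partition

Give each vertex an independent uniform *type* in $\{1,2,3\}$. Let $\mathbf J_i$ be the set of vertices not of type $i$, and perform $\mathbf J_1,\mathbf J_2,\mathbf J_3$. For $X$ of type $i$, put
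$$A(X)=\{W\in\mathbf J_i:X\in De_{\mathbf J_i}(W)\}.$$
Let $\mathbf R_0$ be the set of vertices in no core of $\{\mathbf J_1,\mathbf J_2,\mathbf J_3\}$. Perform a fourth experiment on $\mathbf V\setminus\mathbf R_0$, and call the intervened graph $\mathcal G_0$.

Define an undirected graph $\mathcal F$ on $\mathbf V$. It joins $X,Y\in\mathbf R_0$ if they have the same type, $A(X)=A(Y)$, and no set separates them in $\mathcal G_0$. The four answers determine $\mathcal F$.

**Lemma 11.** *For every integer $q\ge1$, the chromatic number of $\mathcal F$ satisfies $\Pr[\chi(\mathcal F)>3q]\le6n(2/3)^q$.*

**Proof.** Call an SCC of $\mathcal G$ *pure* if its vertices have one type, and *mixed* otherwise. We color the vertices of pure and mixed SCCs with disjoint palettes.

*Pure SCCs.* Before drawing types, order $\mathbf V$ so that SCCs are intervals and edges between SCCs point forward. For each SCC $\mathbf S$, list $\mathbf S\cup Pa(\mathbf S)$ from latest to earliest. Except with probability at most $n3^{1-q}$, no list begins with $q$ vertices of one type. Assume this.

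Let $X$ lie in a pure SCC $\mathbf S$, and let $Y$ be an earlier $\mathcal F$-neighbor that also lies in a pure SCC. The SCCs of $\mathcal G_0$ refine those of $\mathcal G$, so (F3) shows that $Y$ is on the list of $\mathbf S$.

Suppose $Y$ is not among the first $q$ entries. One of those entries, $W$, has a type different from that of $\mathbf S$. It is a parent of $\mathbf S$, so $W\in A(X)=A(Y)$. Thus $W$ is an ancestor of $Y$ that comes later than $Y$, and they share an SCC. This contradicts the purity of that SCC.

The first entry of the list is not earlier than $X$. So $X$ has at most $q-1$ such neighbors $Y$, and greedy coloring uses at most $q$ colors.

*Mixed SCCs.* If $X$ lies in a mixed SCC $\mathbf S$, then $A(X)$ meets $\mathbf S$: take the last vertex of another type on a suitable directed path to $X$ in $\mathbf S$. So two $\mathcal F$-neighbors in mixed SCCs are ancestors of each other. We may therefore color each mixed SCC $\mathbf S$ separately.

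Suppose $X\in\mathbf S$ has a child in $\mathbf S$ of another type $i$. By Lemma 4(c), $X$ reaches all of $\mathbf S$ in $\mathcal H(\{\mathbf J_1,\mathbf J_2,\mathbf J_3\})$. Some type-$i$ vertex of $\mathbf S$ also has a child in $\mathbf S$ of another type, and so it too reaches all of $\mathbf S$. Hence $X\notin\mathbf R_0$.

For $X\in\mathbf S\cap\mathbf R_0$, let $\mathbf W_X$ be its set of descendants in $\mathcal G[\mathbf S\cap\mathbf R_0]$. For $\mathbf W\subseteq\mathbf S$, write $\mathbf W^+=\mathbf W\cup(Ch(\mathbf W)\cap\mathbf S)$. By the preceding paragraph, all vertices of $\mathbf W_X^+$ have one type.

Fix $X$ and $m$, and consider the sets $\mathbf W\subseteq\mathbf S$ that contain $X$, are reachable from $X$ within $\mathcal G[\mathbf W]$, and have $|\mathbf W^+|=m$. There are at most $2^{m-1}$ of them. Indeed, run a breadth-first search from $X$ in $\mathcal G[\mathbf S]$, with fixed tie-breaking, that expands only members of $\mathbf W$. It meets $m-1$ other vertices, and their membership bits determine $\mathbf W$. For each such set, $\mathbf W^+$ has one type with probability $3^{1-m}$. So the probability that some $\mathbf W_X$, in any mixed SCC, has more than $q$ vertices is at most
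$$n\sum_{m>q}(2/3)^{m-1}=3n(2/3)^q.$$

Assume this does not happen. If $X,Y\in\mathbf S$ are $\mathcal F$-neighbors, then by (F3) one of them, say $X$, has a child in the $\mathcal G_0$-SCC of $Y$. That SCC lies in $\mathbf S\cap\mathbf R_0$, so $Y\in\mathbf W_X$. Thus $\mathcal F[\mathbf S]$ has an orientation with out-degrees at most $q-1$. Every subgraph then has a vertex of degree at most $2q-2$, so $2q-1$ colors suffice.

The two failure probabilities sum to at most $6n(2/3)^q$. ∎

### 6.2 Stage 2: Completing the Design

**Theorem 12.** *For every integer $c\ge1$, there is a randomized design that always identifies every $n$-vertex DG, and whose expected number of experiments is at most*
$$\max\{\zeta,c\}+\log^+((\log n)/c)+13.$$

**Proof.** After the four preliminary experiments, run Algorithm 1 with an optimal coloring $\kappa$ of $\mathcal F$ and with $\ell=\lceil\log^+(\chi(\mathcal F)/c)\rceil$. Include $\mathbf J_1,\mathbf J_2,\mathbf J_3$ in $\mathcal I_1$. Proposition 6 and (3) hold for any $\mathcal I_1$. Adding experiments only adds edges to $\mathcal H$, so $\mathbf R\subseteq\mathbf R_0$.

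The only change in Lemma 7 is that tied vertices may be adjacent. Suppose $X\to Y$, with $X$ and $Y$ tied. They lie in $\mathbf R_0$, have the same color and the same type $i$, and are adjacent in $\mathcal G_0$. Since they are not $\mathcal F$-neighbors, $A(X)\ne A(Y)$. The edge survives the experiment $\mathbf J_i$, so $A(X)\subsetneq A(Y)$. This strict inclusion excludes cycles of tied vertices and orients every edge between them. The design is therefore always correct.

It uses at most $\ell+7+\max\{\zeta,c\}$ experiments. Put $q_0=\lceil\log_{3/2}(6n)\rceil\le1.71\log n+5.42$. By Lemma 11,
$$\mathbb E\,\chi(\mathcal F)\le3\sum_{q\ge0}\Pr[\chi(\mathcal F)>3q]\le3(q_0+3)\le31\log n.$$
Since $\ell\le1+\log(1+\chi(\mathcal F)/c)$, Jensen's inequality gives
$$\mathbb E\,\ell\le1+\log\big(1+31(\log n)/c\big)\le6+\log^+((\log n)/c).\qquad∎$$

With Theorem 3, this determines the randomized optimum up to an additive constant.

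**Corollary 13.** *For all $2\le c\le n$,*
$$-4\ \le\ N^{\rm rand}(n,c)-c-\log^+((\log n)/c)\ \le\ 13.$$

Taking $c=1$ in Theorem 12 gives $\zeta+\log\log n+13$ expected experiments with no knowledge of $\zeta$.

## 7 Related Work

**Acyclic models.** Eberhardt et al. (2005) established logarithmic worst-case bounds for DAGs. Hauser and Bühlmann (2014) proved that $\lceil\log\omega\rceil$ experiments are sufficient and in the worst case necessary, where $\omega$ is the size of the largest undirected clique in the essential graph. Binary encoding of a coloring appears there and in Cai (1984). The halving adversary in Theorem 2 also comes from this line of work. Hu et al. (2014) showed that randomized designs for DAGs need $\Theta(\log\log n)$ experiments in the worst case. We borrow their ideas of opening with a random intervention and of using many independent cliques for the lower bound. All of these results assume acyclicity.

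**Separating systems.** Hyttinen et al. (2013) connected experiment selection with completely separating systems. Kocaoglu et al. (2017) and Addanki et al. (2020) use such systems to recover ancestral relations in the presence of latent variables. Substituting the optimal system of Spencer (1970) into the design of Mokhtarian et al. (2023) gives $\zeta+\log\chi+\frac12\log\log\chi+O(1)$ experiments. Theorem 10 removes the doubly logarithmic term from this bound, and Corollary 9 saves a further $\log\zeta$.

**Cyclic models.** The closest work is Mokhtarian et al. (2023). From it we take the model, the use of an auxiliary graph of observed descendants, and the complete directed graph as a hard instance. Our labels develop their lifted separating systems, which require the SCCs to be known. They also treat experiments of bounded size, which we do not address. Xu and Zhang (2025) extend that framework to latent confounding. They retain the colored separating system, and their bounds are tight up to logarithmic factors. Sharifian et al. (2025) study adaptive single-variable experiments in linear non-Gaussian cyclic models, where the data reveal more than conditional independences.

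## 8 Conclusion and Future Work

Given a bound on the size of the SCCs, we have determined the optimal number of experiments up to an additive constant, for both deterministic and randomized designs. Three questions remain open.

- What is the exact value of $N(n,k,c)$ among the four values allowed by Corollary 9?
- When $\zeta$ is not given, is the term $\log(\lambda+5)$ in Theorem 10 necessary?
- Algorithm 1 uses four batches of experiments, whereas the earlier design uses two. Can fewer than four batches achieve the same bound?
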